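# Spatial quantiles in $L_p$ spaces with $p>2$: necessary and sufficient conditions for asymptotic Gaussianity and for a Bahadur representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimensional spaces and in Hilbert spaces, the limit distribution of a sample spatial quantile is obtained by inverting a Hessian. In an infinite dimensional $L_p$ space with $2<p<\infty$, this Hessian never has a bounded inverse. We determine when the classical conclusions survive in such spaces. We assume that the Hessian is injective, and that the distance from an observation to the population quantile has a finite negative moment of order $\max(2,p-1)$. Necessary and sufficient conditions are then obtained for three properties of the sample quantile: $\sqrt n$-consistency, weak convergence at the rate $\sqrt n$, and weak convergence together with a Bahadur-type linear representation in probability. The limit is always Gaussian, and a weighted bootstrap is consistent whenever the limit exists. No two of the three properties are equivalent. In particular, the sample spatial median can be asymptotically Gaussian without being asymptotically linear. All three properties hold for every spatial quantile of every infinite dimensional Gaussian distribution and $t$-process. However, an arbitrarily small change of the norm of $l_4$ can destroy $\sqrt n$-consistency for a Gaussian distribution.

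*Key words and phrases.* Bahadur representation, bootstrap, central limit theorem in Banach spaces, functional data, geometric median, Rosenthal inequality.

## 1. Introduction

Spatial quantiles are defined through a norm alone, and so they are available for curves and other data lying in Banach spaces (see [6] and [14]). In $\mathbb R^d$, their Bahadur representation and asymptotic Gaussianity were established in [6] and [15], and $l_p$-norms were considered in [5]. For functional data in Hilbert spaces, estimators of the spatial median were studied in [9] and [3]. The authors of [4] derived a Bahadur representation and a central limit theorem in separable Hilbert spaces for spatial quantiles computed from projected data. The author of [20] obtained such results without projections and under weaker assumptions, and proved consistency in all separable uniformly convex spaces. Continuity of spatial quantiles in Banach spaces was studied in [18]. More recently, dimension-free bounds for the Euclidean empirical spatial distribution were given in [10], and the spatial depth was shown to characterize distributions on Hilbert spaces in [11].

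The passage from Hilbert spaces to Banach spaces was raised as a problem in Section 3.1 of [4]. The authors of that paper showed that the lower bound on the Hessian used in their proof fails for Gaussian data in $l_4$. The same failure occurs for every distribution in every infinite dimensional $L_p$ space with $p>2$. Thus, the linearized estimating equation is ill-posed, and a small error in that equation need not correspond to a small error in the quantile. We are not aware of any earlier central limit theorem for sample spatial quantiles in these spaces, even for Gaussian data.

This article solves the problem in $L_p$ for $2<p<\infty$, under two regularity assumptions stated in Section 2. In Section 3, we give necessary and sufficient conditions for $\sqrt n$-consistency, for weak convergence, and for weak convergence with a linear representation. We also justify a bootstrap procedure there. In Section 4, the conditions are verified for infinite dimensional Gaussian distributions and a class of their scale mixtures, which settles the $l_4$ example of [4]. The same section contains a family of distributions that separates the three properties. In Section 5, we show that the result for Gaussian data does not extend to general Banach spaces, or even to subspaces of $l_4$. All proofs are in the Appendix. Our results concern the exact sample quantile rather than the projected estimator of [4], and the remainder terms are controlled in probability.

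The corresponding problem for the sample mean in $L_p$ was solved in [19], and we borrow from that work the pointwise use of truncation and Rosenthal's inequality. Localization by convexity is also classical (see [17] and [12]). The additional ingredient here is a two-sided pointwise estimate for the solution of the nonlinear estimating equation, which takes the place of the missing bound on the inverse Hessian.

## 2. Spatial quantiles and the associated Hessian in $L_p$ spaces

Let $2<p<\infty$ and $q=p/(p-1)$. Let $\nu$ be a $\sigma$-finite measure on a set $T$ such that the real space $L_p=L_p(T,\nu)$ is separable. This covers $L_p[0,1]$ and $l_p$. We write $\|\cdot\|$ and $\|\cdot\|_q$ for the norms of $L_p$ and $L_q$, and put $\langle f,h\rangle=\int fh\,d\nu$. Random elements are identified with jointly measurable processes, and pointwise statements are understood for almost every $t\in T$. Weak convergence of random elements refers to the norm topology.

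Put $\psi(s)=|s|^{p-2}s$. The norm of $L_p$ is twice continuously Fréchet differentiable away from zero (see [7], Section V.1). With $y=x/\|x\|$, its first two derivatives at $x$ are
$$
\mathrm{SGN}_x=\psi(y),\qquad H_xh=\frac{p-1}{\|x\|}\bigl\{|y|^{p-2}h-\langle\psi(y),h\rangle\psi(y)\bigr\}.
$$
The operator $H_x:L_p\to L_q$ is symmetric and nonnegative, and its norm is at most $(p-1)/\|x\|$.

Let $X,X_1,X_2,\ldots$ be i.i.d. random elements in $L_p$, and fix $u\in L_q$ with $\|u\|_q<1$. The spatial $u$-quantile $Q$ and the sample spatial $u$-quantile $\widehat Q_n$ minimize, respectively,
$$
E\{\|x-X\|-\|X\|\}-\langle u,x\rangle\qquad\text{and}\qquad \frac1n\sum_{i=1}^n\|x-X_i\|-\langle u,x\rangle
$$
over $x\in L_p$. Minimizers exist because both functions are convex, continuous and coercive on a reflexive space. Any measurable choice of $\widehat Q_n$ is allowed. Define
$$
Z=Q-X,\qquad R=\|Z\|,\qquad U=Z/R,\qquad \xi=\psi(U).
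$$
A subscript $i$ indicates that $X$ is replaced by $X_i$.

**Assumption (A).** $E\{R^{-\max(2,p-1)}\}<\infty$.

This is an analog of the negative moment condition in [4], imposed only at the point $Q$. It holds if, for some integer $k>\max(2,p-1)$, some $k$ continuous linear functionals of $X$ have a bounded joint density. No positive moment of $\|X\|$ is required. Under Assumption (A), we have $E\xi=u$, and the Hessian $J=EH_Z$ is given by
$$
Jh=(p-1)\bigl[ah-E\{R^{-1}\langle\xi,h\rangle\xi\}\bigr],\qquad a(t)=E\{R^{-1}|U(t)|^{p-2}\}. \tag{2.1}
$$
Here $a\in L_{p/(p-2)}$. On the set $\{a=0\}$, we have $X=Q$ and $u=0$, and hence $\widehat Q_n=Q$. We delete this set from $T$, so that $a>0$ from now on.

**Assumption (B).** $J$ is injective. Equivalently, $\langle Jh,h\rangle>0$ for all $h\ne0$.

Since
$$
\langle Jh,h\rangle=(p-1)E\Bigl\{R^{-1}\int|U|^{p-2}\bigl(h-\langle\xi,h\rangle U\bigr)^2d\nu\Bigr\},
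$$
Assumption (B) holds if $X$ is not supported on a line and $P\{X(t)=Q(t)\}=0$ for almost every $t$.

If $L_p$ is infinite dimensional, an inequality $\|Jh\|_q\ge c\|h\|$ with $c>0$ is impossible. Indeed, $\langle Jh,h\rangle\ge\|Jh\|_q^2/\|J\|$, so such an inequality would make $L_p$ isomorphic to a Hilbert space.

## 3. Limit theorems for sample spatial quantiles

Two quantities govern the behavior of $W_n=\sqrt n(\widehat Q_n-Q)$. The first is the function $\tau:T\to(0,\infty]$ defined by
$$
v(t)=\{E\xi(t)^2\}^{1/2},\qquad \eta=\xi/a,\qquad \tau=v/a=\{E\eta^2\}^{1/2}.
$$
The process $\eta$ need not lie in $L_p$, and we allow $\|\eta\|=\infty$. The second quantity is
$$
D_n=\sum_{i=1}^n\|\zeta_{ni}\|^p,\qquad \zeta_{ni}(t)=\sqrt n\,f_t\Bigl(\frac{|\xi_i(t)|}{n}\Bigr),\qquad f_t(s)=\min\Bigl\{\frac{s}{a(t)},\,s^{1/(p-1)}\Bigr\}.
$$
It is finite because $\zeta_{ni}\le\sqrt n|U_i|$.

The motivation for $D_n$ is as follows. At the point $t$, one observation contributes $\xi_i(t)/n$ to the estimating equation. The other observations resist a displacement $h$ with a force of order $a(t)|h|+|h|^{p-1}$. So $\zeta_{ni}(t)$ measures the normalized displacement caused by that observation. A linear approximation retains only the first term in the minimum.

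**Theorem 3.1.** *Let $2<p<\infty$, and suppose that Assumptions (A) and (B) hold.*

*(a) $\|W_n\|=O_P(1)$ if and only if $\tau\in L_p$ and $D_n=O_P(1)$.*

*(b) $W_n$ converges weakly in $L_p$ if and only if $\tau\in L_p$ and $D_n\to0$ in probability. The limit is then the zero mean Gaussian random element $W$ determined by*
$$
E\langle Jh,W\rangle^2=\operatorname{Var}\langle\xi,h\rangle,\qquad h\in L_p. \tag{3.1}
$$

*(c) $W_n$ converges weakly and satisfies*
$$
\widehat Q_n-Q=\frac1n\sum_{i=1}^n\varphi(X_i)+o_P(n^{-1/2}) \tag{3.2}
$$
*for some Borel map $\varphi:L_p\to L_p$ if and only if $\tau\in L_p$ and $\lambda^2P(\|\eta\|>\lambda)\to0$ as $\lambda\to\infty$. In that case, almost surely, $\xi-u$ lies in the range of $J$ and $\varphi(X)=-J^{-1}(\xi-u)$.*

The conditions on $D_n$ depend only on the distribution of one observation. For instance, $D_n\to0$ in probability if and only if $nE\min(1,\|\zeta_{n1}\|^p)\to0$ (see Lemma A.6). By the theorem in [19], the condition in part (c) says precisely that $\eta-E\eta$ satisfies the central limit theorem in $L_p$.

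We shall see in Section 4 that the condition in part (b) is strictly weaker than that in part (c). A linear representation remains available under the weaker condition if the summands are truncated pointwise. Put
$$
I_{ni}(t)=I\{|\xi_i(t)|>\sqrt n\,v(t)\},\qquad \xi^\circ_{ni}=\xi_i(1-I_{ni}).
$$

**Theorem 3.2.** *Suppose that Assumptions (A) and (B) hold and $\tau\in L_p$. Then $J$ is a bijection from $L_p$ onto $\{ah:h\in L_p\}$. If also $D_n\to0$ in probability, then*
$$
\widehat Q_n-Q=-\frac1n\sum_{i=1}^nJ^{-1}(\xi^\circ_{ni}-E\xi^\circ_{ni})+o_P(n^{-1/2}).
$$

### 3.1. The bootstrap for sample spatial quantiles

A direct use of (3.1) for inference would require inverting an estimate of $J$. This can be avoided by a weighted bootstrap of the kind studied for finite dimensional convex problems in [1]. Let $\alpha_1,\alpha_2,\ldots$ be i.i.d., independent of the data, and uniformly distributed on the two points $1/2$ and $3/2$. Let $\widehat Q_n^*$ minimize $\sum_{i=1}^n\alpha_i\{\|x-X_i\|-\langle u,x\rangle\}$.

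**Theorem 3.3.** *Suppose that Assumptions (A) and (B) hold, and that $W_n$ converges weakly to $W$. Then the conditional distribution of $2\sqrt n(\widehat Q_n^*-\widehat Q_n)$ given the data converges weakly, in probability, to the distribution of $W$.*

Assumption (B) implies that $\xi$ is not constant. So $W$ is nonzero, and $\|W\|$ has a continuous distribution. Consequently, the conditional quantiles of $2\|\widehat Q_n^*-\widehat Q_n\|$ are the radii of asymptotically exact confidence balls for $Q$.

## 4. Some probability distributions in $L_p$ spaces

We first consider Gaussian distributions and their scale mixtures.

**Theorem 4.1.** *Let $2<p<\infty$ and $X=x_0+\Lambda Y$. Here $x_0\in L_p$, and $Y$ is a zero mean Gaussian random element in $L_p$ that is not supported on a finite dimensional subspace. The variable $\Lambda>0$ is independent of $Y$ and satisfies $E\Lambda^{-\max(2,p-1)}<\infty$. Then, for every $u$ with $\|u\|_q<1$, Assumptions (A) and (B) hold and $E\|\eta\|^p<\infty$. Hence $W_n$ is asymptotically Gaussian, the representation (3.2) holds, and the bootstrap is consistent.*

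No condition is placed on the decay of the covariance or on the smoothness of $x_0$ and $u$. The theorem covers fractional Brownian motions, the associated $t$-processes with any positive degrees of freedom, and the Gaussian elements of $l_4$ with infinite dimensional support that were discussed in [4].

We next describe a family of distributions that separates the three parts of Theorem 3.1. Fix $\beta>0$, and partition $[0,1)$ into intervals $T_k$ of lengths $(2^\beta-1)2^{-\beta k}$, $k\ge1$. Divide $T_k$ into $4^k$ equal cells, and choose one cell $A_k$ uniformly at random, independently over $k$. With an independent symmetric sign $\varepsilon$, let
$$
X=\varepsilon\sum_{k\ge1}\bigl\{I_{T_k\setminus A_k}+2^{k/(p-1)}I_{A_k}\bigr\}. \tag{4.1}
$$
The norm $\|X\|$ is a finite constant, so the sample mean is asymptotically Gaussian for every $\beta$. The spatial median is zero by symmetry.

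**Theorem 4.2.** *For the distribution (4.1) and $u=0$, Assumptions (A) and (B) hold and $\tau\in L_p$. Further:*

*(a) if $\beta>p-2$, then $W_n$ is asymptotically Gaussian and (3.2) holds;*

*(b) if $(p-2)/2<\beta\le p-2$, then $W_n$ is asymptotically Gaussian, but (3.2) fails for every $\varphi$;*

*(c) if $\beta=(p-2)/2$, then $\|W_n\|=O_P(1)$, but $W_n$ does not converge weakly;*

*(d) if $\beta<(p-2)/2$, then $\|W_n\|$ is not bounded in probability.*

In case (b), $\xi$ lies outside the range of $J$ almost surely. So the formal influence function $-J^{-1}\xi$ does not exist as an element of $L_p$, and yet the sample spatial median satisfies the central limit theorem in $L_p$.

## 5. The spatial median in subspaces of $l_4$

One may ask whether Theorem 4.1 follows from the type, the cotype, or the moduli of convexity and smoothness of $L_p$. Bounds on all of these are inherited by subspaces, and so the next result gives a negative answer.

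**Theorem 5.1.** *There is a zero mean Gaussian distribution with full support in $l_4$ having the following property. For every $\delta>0$, there is a norm $\|\cdot\|_{(\delta)}$ on $l_4$ such that*

*(a) $\|x\|^4\le\|x\|_{(\delta)}^4\le(1+64\delta)\|x\|^4$, and the renormed space is isometric to a subspace of $l_4$;*

*(b) the spatial median for this norm is zero, and the sample spatial median for this norm satisfies $\sqrt n\|\widehat Q_n\|\to\infty$ in probability.*

For the same distribution and the usual norm of $l_4$, the sample spatial median is asymptotically Gaussian by Theorem 4.1.

## Appendix: The proofs

The letters $c$ and $C$ denote positive constants that may depend on $p$, $u$ and the distribution of $X$, but not on $n$, $t$ or the radius $M$ introduced below. Constants $C_M$ may also depend on $M$. We put
$$
\theta=\frac{p-2}{p-1},\qquad m=ER^{1-p},\qquad a_i=\frac{|\xi_i|^\theta}{R_i}=\frac{|U_i|^{p-2}}{R_i},\qquad \widehat a_n=\frac1n\sum_{i=1}^na_i,
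$$
so that $Ea_i=a$. Assumptions (A) and (B) are in force up to the end of the proof of Theorem 3.3.

**Fact A.1.**

(i) ([21]) Let the $Y_i$ be independent real random variables. If they have zero means and $r\ge2$, then
$$
E\Bigl|\sum Y_i\Bigr|^r\le C_r\Bigl\{\Bigl(\sum EY_i^2\Bigr)^{r/2}+\sum E|Y_i|^r\Bigr\}.
$$
If they are nonnegative and $r\ge1$, then $E(\sum Y_i)^r\le C_r\{(\sum EY_i)^r+\sum EY_i^r\}$.

(ii) ([13]) If the $Y_i$ are i.i.d. in $L_p$ with zero mean and $E\|Y_1\|^2<\infty$, then $n^{-1/2}\sum_{i\le n}Y_i$ converges weakly.

(iii) ([16], Section 10.1) If the $Y_i$ are i.i.d. in a separable Banach space and $n^{-1/2}\sum_{i\le n}Y_i$ converges weakly, then $\lambda^2P(\|Y_1\|>\lambda)\to0$ as $\lambda\to\infty$.

(iv) (By the concentration inequality in [8].) If the $Y_i$ are i.i.d. real random variables with $EY_1^2=\infty$, then $|n^{-1/2}\sum_{i\le n}Y_i|\to\infty$ in probability.

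To treat the bootstrap at the same time, we let the $\alpha_i$ be either the weights of Section 3.1 or identically equal to one. The normalized error, $\sqrt n(\widehat Q_n^*-Q)$ or $W_n$, is denoted by $W_n^\alpha$. It minimizes the convex function
$$
\Phi_n(w)=\sum_{i=1}^n\alpha_i\bigl\{\|Z_i+w/\sqrt n\|-\langle u,w\rangle/\sqrt n\bigr\}.
$$
With the convention $\mathrm{SGN}_0=0$, define
$$
\Psi_n(w)=\frac1{\sqrt n}\sum_{i=1}^n\alpha_i(\mathrm{SGN}_{Z_i+w/\sqrt n}-u),\qquad G_n=\Psi_n(0),\qquad \widetilde G_n=\frac1{\sqrt n}\sum_{i=1}^n\alpha_i(\xi^\circ_{ni}-E\xi^\circ_{ni}).
$$
Choose $C_0\ge2$ such that $|(1+s)^{1-p}-1|\le1/2$ for $|s|\le1/C_0$. For $M\ge1$, let $\Omega_n(M)$ be the event that
$$
\min_{i\le n}R_i\ge \frac{C_0M}{\sqrt n},\qquad \frac1n\sum_{i=1}^nR_i^{-2}\le2ER^{-2},\qquad \frac m2\le\frac1n\sum_{i=1}^nR_i^{1-p}\le2m.
$$
Since $ER^{-2}<\infty$, we have $nP(R<C_0M/\sqrt n)\to0$. Together with the law of large numbers, this gives $P\{\Omega_n(M)\}\to1$. On $\Omega_n(M)$, the function $\Phi_n$ is differentiable at every $w$ with $\|w\|\le M$, with derivative $\Psi_n(w)$.

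**Lemma A.2.** *The following statements need only Assumption (A).*

*(i) $\rho_n(M):=I_{\Omega_n(M)}\sup_{\|w\|\le M}\|\Psi_n(w)-G_n-Jw\|_q\to0$ in probability.*

*(ii) On $\Omega_n(M)$, let $\|w\|\le M$ and $h=w/\sqrt n$. There are real numbers $\omega_i$ and a function $A$ on $T$ such that*
$$
\Psi_n(w)=Aw+\frac1{\sqrt n}\sum_{i=1}^n\alpha_i\{(1+\omega_i)\xi_i-u\}, \tag{A.1}
$$
$$
|\omega_i|\le\frac12,\qquad \sum_{i=1}^n\omega_i^2\le CM^2,\qquad c(\widehat a_n+|h|^{p-2})\le A\le C(\widehat a_n+|h|^{p-2}). \tag{A.2}
$$

*Proof.* (i) On $\Omega_n(M)$,
$$
\Psi_n(w)-G_n=\int_0^1\frac1n\sum_{i=1}^n\alpha_iH_{Z_i+sw/\sqrt n}\,w\,ds.
$$
Let $r_\delta(z)=I(\|z\|\ge2\delta)\sup_{\|h\|\le\delta}\|H_{z+h}-H_z\|$. This is at most $3(p-1)/\|z\|$ and tends to zero as $\delta\to0$. So $Er_\delta(Z)\to0$ by dominated convergence. Now
$$
\rho_n(M)\le M\Bigl\|\frac1n\sum_{i=1}^n\alpha_iH_{Z_i}-J\Bigr\|+\frac{3M}{2n}\sum_{i=1}^nr_{M/\sqrt n}(Z_i).
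$$
The second term tends to zero in mean. The first tends to zero by the strong law in Banach spaces, since $H_Z$ is integrable and, by continuity, separably valued.

(ii) Put $\omega_i=\|U_i+h/R_i\|^{1-p}-1$. Since $|\,\|U_i+h/R_i\|-1|\le M/(\sqrt nR_i)\le1/C_0$, we have $|\omega_i|\le\min\{1/2,\,CM/(\sqrt nR_i)\}$. This gives the first two bounds in (A.2). Next,
$$
\mathrm{SGN}_{Z_i+h}=(1+\omega_i)\psi(U_i+h/R_i),\qquad \psi(x+y)-\psi(x)=y\,(p-1)\int_0^1|x+sy|^{p-2}ds.
$$
As a function of $(x,y)\in\mathbb R^2$, the last integral is continuous, homogeneous of degree $p-2$, and positive off the origin. So it lies between two constant multiples of $|x|^{p-2}+|y|^{p-2}$. Take $x=U_i(t)$ and $y=h(t)/R_i$, and sum over $i$. We obtain (A.1) with $A$ comparable to $\widehat a_n+|h|^{p-2}n^{-1}\sum_iR_i^{1-p}$, as required. ∎

**Lemma A.3.**

*(i) If $(d_j)$ is bounded in $L_p$ and $\langle Jd_j,d_j\rangle\to0$, then $\int ad_j^2\,d\nu\to0$.*

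*(ii) Let $\tau\in L_p$ and $Kh=E\{R^{-1}\langle\xi,h\rangle\xi\}/a$. Then $|Kh|\le C\|h\|\tau$, the operator $I-K$ is invertible on $L_p$, and $Jh=(p-1)a\,(I-K)h$.*

*Proof.* If $h_j\to0$ in the weak topology of $L_p$, then dominated convergence gives
$$
E\{(R^{-1}+R^{-2})\langle\xi,h_j\rangle^2\}\to0. \tag{A.3}
$$

(i) The form $\langle Jh,h\rangle$ is weakly lower semicontinuous. By Assumption (B), every weak limit point of $(d_j)$ is zero, and so $d_j\to0$ in the weak topology. The assertion follows from (2.1) and (A.3).

(ii) By the Cauchy–Schwarz inequality, $|Kh|\le\tau\,[E\{R^{-2}\langle\xi,h\rangle^2\}]^{1/2}$. This gives the stated bound. With (A.3) and reflexivity, it also shows that $K$ is compact. The formula for $J$ is (2.1). So $I-K$ is injective by Assumption (B), and it is invertible by the Fredholm alternative. ∎

When $\tau\in L_p$, we can therefore define
$$
L_n=-J^{-1}\widetilde G_n=-(p-1)^{-1}(I-K)^{-1}(\widetilde G_n/a).
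$$

**Lemma A.4.** *Let $\tau\in L_p$. Then $\|G_n-\widetilde G_n\|_q\to0$ in probability, and $(L_n)$ is tight in $L_p$. If $\alpha_i\equiv1$, then $L_n$ converges weakly to a zero mean Gaussian element $W$ satisfying (3.1). Further, for either choice of weights,*
$$
B_n=1+\frac{|\widetilde G_n|}{v}+\frac1v\Bigl\{\frac1n\sum_{i=1}^n(\xi^\circ_{ni})^2\Bigr\}^{1/2}
$$
*satisfies $\sup_{n,t}EB_n(t)^{p+1}<\infty$.*

*Proof.* By Hölder's inequality, $v=a\tau\in L_q$. Since $q<2$,
$$
E|G_n(t)-\widetilde G_n(t)|^q\le C\,[E\{\xi_1(t)^2I_{n1}(t)\}]^{q/2}.
$$
The right side tends to zero and is at most $Cv(t)^q$. Integration over $t$ proves the first assertion.

For fixed $k$, let $Y_i^{(k)}=\eta_iI(|\eta_i|\le k\tau)$. These elements are bounded in $L_p$. So $n^{-1/2}\sum_i\alpha_i(Y_i^{(k)}-EY_i^{(k)})$ is tight by Fact A.1(ii). For $n\ge k^2$, the difference between $\widetilde G_n/a$ and this sum is the corresponding centered sum formed from $\eta_iI(k\tau<|\eta_i|\le\sqrt n\tau)$. By Fact A.1(i), applied at each $t$, the $p$th moment of the norm of that difference is at most
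$$
C\int\tau^{p-2}E\{\eta^2I(|\eta|>k\tau)\}\,d\nu.
$$
This bound is free of $n$ and tends to zero as $k\to\infty$. Hence $(\widetilde G_n/a)$ is tight, and so is $(L_n)$.

For $h\in L_p$,
$$
\langle Jh,L_n\rangle=-\langle\widetilde G_n,h\rangle=-\langle G_n,h\rangle+o_P(1). \tag{A.4}
$$
If $\alpha_i\equiv1$, this converges weakly to $N(0,\operatorname{Var}\langle\xi,h\rangle)$. The range of $J$ is dense in $L_q$ because $J$ is symmetric and injective. So all weak limit points of $(L_n)$ have the same Gaussian distribution.

Finally, $\widetilde G_n(t)/v(t)$ is a sum of independent centered variables bounded by $3$, with total variance at most $9/4$. Also, $\sum_i\xi^\circ_{ni}(t)^2/\{nv(t)^2\}$ is a sum of independent $[0,1]$-valued variables with total mean at most one. Fact A.1(i) now gives the bound on $B_n$. ∎

The ratio $\widehat a_n/a$ need not be bounded below uniformly in $t$. The next lemma shows that a small ratio is unlikely except at points where the term $|h|^{p-2}$ in (A.2) compensates for it.

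**Lemma A.5.** *Let $\tau\in L_p$, $b=a^{1/(p-2)}$ and $\Gamma_n=(\sqrt n\,b/\tau)\,I(\widehat a_n<a/4)$. Then $\sup_{n,t}E\Gamma_n(t)^{p+1}<\infty$.*

*Proof.* Fix $t$. For $y>0$, the inequalities of Hölder, Cauchy–Schwarz and Markov give
$$
E\{a_1I(a_1>y)\}\le m^{1/(p-1)}\bigl[E\{|\xi_1|I(a_1>y)\}\bigr]^\theta\le m^{1/(p-1)}\bigl(v\sqrt{a/y}\bigr)^\theta.
$$
Take $y=a\tau^2/(c_1b)^2$, where $m^{1/(p-1)}c_1^\theta=1/2$. Then $v\sqrt{a/y}=c_1ab=c_1a^{1/\theta}$, and the right side equals $a/2$. So $E\min(a_1,y)\ge a/2$.

By Chernoff's bound, a sum of independent $[0,1]$-valued variables with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$. Applying this to the variables $\min(a_i,y)/y$, we get
$$
P(\widehat a_n<a/4)\le\exp\{-na/(16y)\}=\exp(-cnb^2/\tau^2).
$$
The lemma follows because $x^{p+1}e^{-cx^2}$ is bounded on $[0,\infty)$. ∎

**Lemma A.6.** *Let $\tau\in L_p$, and let $\gamma_{ni}(t)=\gamma_n(X_i,t)$ be measurable with $0\le\gamma_{ni}\le|\eta_i|/\sqrt n$. Put*
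$$
D_n^\gamma=\sum_{i=1}^n\|\gamma_{ni}\|^p,\qquad \Delta_n(s)=nE\min(1,\|\gamma_{n1}\|^p/s).
$$

*(i) $D_n^\gamma=o_P(1)$ if and only if $\Delta_n(1)\to0$. Also, $D_n^\gamma=O_P(1)$ if and only if $\lim_{s\to\infty}\limsup_n\Delta_n(s)=0$.*

*(ii) In these two cases, $\|\sum_i\gamma_{ni}I_{ni}\|$ is $o_P(1)$ and $O_P(1)$, respectively.*

*Proof.* Since $\frac12\min(1,x)\le1-e^{-x}\le\min(1,x)$ for $x\ge0$, independence gives
$$
1-\Delta_n(s)\le E\exp(-D_n^\gamma/s)\le\exp\{-\Delta_n(s)/2\}.
$$
This proves (i).

For (ii), note that $\sqrt nE(|\eta_1|I_{n1})\le E(\eta_1^2I_{n1})/\tau\le\tau$, and that the middle term tends to zero pointwise. Hence
$$
\epsilon_n:=\bigl\|\sqrt nE(|\eta_1|I_{n1})\bigr\|\to0. \tag{A.5}
$$
Discard the summands for which $\|\gamma_{ni}\|^p>s$. The probability that any summand is discarded is at most $\Delta_n(s)$. Apply the second inequality in Fact A.1(i) to the remaining sum at each $t$, integrate over $t$, and use Markov's inequality. We obtain
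$$
P\Bigl(\Bigl\|\sum_{i=1}^n\gamma_{ni}I_{ni}\Bigr\|^p>x\Bigr)\le\Delta_n(s)+\frac{C\{\epsilon_n^p+s\Delta_n(s)\}}{x}.
$$
In the first case, take $s=1$. In the second, take $s$ large and then $x$ large. ∎

**Proposition A.7.** *Let $\tau\in L_p$ and $\Xi_n=\sum_i\zeta_{ni}I_{ni}$. If $\|\Xi_n\|=O_P(1)$, then for a constant $C_1$,*
$$
\|W_n^\alpha-L_n\|\le C_1\|\Xi_n\|+o_P(1).
$$

*Proof.* Fix $M\ge1$, and work on the event $\Omega_n(M)\cap\{\|L_n\|\le M\}$. Let $w$ be any minimizer of $\Phi_n$ over the closed ball of radius $M$. Put $h=w/\sqrt n$ and $d=w-L_n$. The first order condition is
$$
\langle\Psi_n(w),w-w'\rangle\le0\qquad\text{whenever }\|w'\|\le M. \tag{A.6}
$$
The upper bounds obtained below do not depend on the choice of $w$.

*Step 1: a pointwise bound.* By (A.6) and Hölder's inequality,
$$
-\langle\Psi_n(w),w\rangle\ge M\|\Psi_n(w)\|_q\ge\int|w\Psi_n(w)|\,d\nu.
$$
So $w\Psi_n(w)\le0$ pointwise. Consequently, $A|w|$ is at most the absolute value of the last term in (A.1). That term equals
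$$
\widetilde G_n+\frac1{\sqrt n}\sum_i\alpha_i\omega_i\xi^\circ_{ni}-\frac1{\sqrt n}\sum_i\alpha_iE(\xi_1I_{n1})+\frac1{\sqrt n}\sum_i\alpha_i(1+\omega_i)\xi_iI_{ni}.
$$
Using (A.2), the Cauchy–Schwarz inequality and the bound $\sqrt nE(|\xi_1|I_{n1})\le v$, we get
$$
A|w|\le C_MvB_n+\frac C{\sqrt n}\sum_i|\xi_i|I_{ni}.
$$

Consider a point at which $|w|>\tau\Gamma_n$. Either $\widehat a_n\ge a/4$, or $|h|>b$ and hence $|h|^{p-2}>a$. In both cases, (A.2) gives $A\ge c(a+|h|^{p-2})$. Therefore
$$
a|h|+|h|^{p-1}\le\frac{C_MvB_n}{\sqrt n}+\frac Cn\sum_i|\xi_i|I_{ni}.
$$
An inequality $a|h|+|h|^{p-1}\le s$ implies $|h|\le f_t(s)$. The function $f_t$ is increasing and concave with $f_t(0)=0$. So it is subadditive, and $f_t(Cs)\le Cf_t(s)$ for $C\ge1$. Using also $f_t(s)\le s/a(t)$, we conclude that, at almost every point of $T$,
$$
|w|\le\tau\Gamma_n+C_M\tau B_n+C_1\Xi_n, \tag{A.7}
$$
where $C_1$ does not depend on $M$.

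*Step 2: convergence in a weaker norm.* We have $Jd=Jw+\widetilde G_n$. Taking $w'=L_n$ in (A.6), we obtain
$$
\langle Jd,d\rangle\le2M\{\rho_n(M)+\|G_n-\widetilde G_n\|_q\}=o_P(1).
$$
Since $\|d\|\le2M$, Lemma A.3(i) gives $\int ad^2d\nu=o_P(1)$, uniformly in the choice of $w$.

*Step 3: return to the norm of $L_p$.* The identity $L_n=KL_n-\widetilde G_n/\{(p-1)a\}$ and Lemma A.3(ii) show that $|L_n|\le C_M\tau B_n$. By (A.7), it follows that $|d|\le\tau F_n+C_1\Xi_n$, where $F_n=\Gamma_n+C_MB_n$. Lemmas A.4 and A.5 give $\sup_{n,t}EF_n(t)^{p+1}\le C_M$. For $k\ge1$,
$$
|d|\le\min(|d|,k\tau)+\tau(F_n-k)_++C_1\Xi_n.
$$
Here $E\|\tau(F_n-k)_+\|^p\le C_M\|\tau\|^p/k$. Also, for every $l>0$,
$$
\|\min(|d|,k\tau)\|^p\le k^{p-2}l\int ad^2d\nu+k^p\int\tau^pI(\tau^{p-2}>la)\,d\nu.
$$
Given $\epsilon\in(0,1)$, choose first $k$, then $l$, and then $n$ large. It follows that, apart from an event of probability at most $\epsilon$, every minimizer $w$ over the ball satisfies
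$$
\|w-L_n\|\le C_1\|\Xi_n\|+\epsilon. \tag{A.8}
$$

*Step 4: removal of the constraint.* Since $C_1$ is free of $M$, we can choose $M$ such that $\|L_n\|+C_1\|\Xi_n\|+1<M$ with probability at least $1-\epsilon$ for all large $n$. When this inequality and (A.8) hold, all minimizers over the ball are interior points. By convexity, they are global minimizers. The set of global minimizers is convex and does not meet the boundary of the ball, so it lies inside the ball. Hence (A.8) holds for $w=W_n^\alpha$ with probability at least $1-3\epsilon$ for all large $n$. ∎

The next two propositions prove necessity. In both of them, $\alpha_i\equiv1$, and we write $\mathcal E_n=\Omega_n(M)\cap\{\|W_n\|\le M\}$. On this event, $\Psi_n(W_n)=0$. So Lemma A.2(i) gives
$$
\|G_n+JW_n\|_q\le\rho_n(M)\qquad\text{on }\mathcal E_n. \tag{A.9}
$$

**Proposition A.8.** *If $\|W_n\|=O_P(1)$, then $\tau\in L_p$.*

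*Proof.* Choose $M$ such that $P(\mathcal E_n)\ge0.9$ for all large $n$. Suppose that $v=\infty$ on a set of finite positive measure. Then Fact A.1(iv) and Fubini's theorem give $\|G_n\|_q\to\infty$ in probability, which contradicts (A.9). So $v<\infty$ almost everywhere.

Put $\kappa(t)=E\{(1+R^{-1})|\xi(t)|\}$. Then $\kappa\in L_q$ because $\|\xi\|_q=1$. Let $\epsilon=1/\{10(p-1)M\}$, and split $T$ into $T'=\{\kappa>\epsilon v\}$ and $T''=\{\kappa\le\epsilon v\}$.

For $t\in T'$, put $g=|\xi(t)|/v(t)$. Then $Eg^2=1$ and $E\{(1+R^{-1})g\}>\epsilon$. The event $\{g>l\}\cup\{R>l\}$ has probability at most $l^{-2}+P(R>l)$. Since $1+R^{-1}$ is square integrable, the Cauchy–Schwarz inequality shows that this event contributes at most $\epsilon/2$ to $E\{(1+R^{-1})g\}$, for some $l$ that is free of $t$. Outside this event,
$$
(1+R^{-1})g\le(l+1)l^{1-\theta}R^{-1}g^\theta.
$$
So $E(R^{-1}g^\theta)\ge1/C_M$, that is, $a\ge v^\theta/C_M$. Thus, on $T'$, we have $\tau^p\le C_Mv^q\le C_M(\kappa/\epsilon)^q$, which is integrable.

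For $t\in T''$, we have $|u(t)|\le\kappa(t)\le v(t)/10$, and hence $\operatorname{Var}\xi(t)\ge0.99\,v(t)^2$. By the univariate central limit theorem,
$$
\liminf_nP\{|G_n(t)|\ge v(t)/2\}\ge0.6.
$$
Put $r_n=G_n+JW_n$. On $\mathcal E_n$, formula (2.1) gives
$$
|G_n|\le(p-1)(a|W_n|+M\kappa)+|r_n|.
$$
So, if $\mathcal E_n$ occurs, $|G_n(t)|\ge v(t)/2$ and $|r_n(t)|\le v(t)/8$, then $|W_n(t)|\ge\tau(t)/\{4(p-1)\}$.

Let $T_0\subset T''$ be a set of finite measure on which $\tau$ and $1/v$ are bounded. By (A.9),
$$
\int_{T_0}P\{\mathcal E_n,\ |r_n(t)|>v(t)/8\}\,\nu(dt)\to0.
$$
Fubini's theorem and Fatou's lemma now yield
$$
M^p\ge\liminf_nE\{I_{\mathcal E_n}\|W_n\|^p\}\ge\frac{1}{2\{4(p-1)\}^p}\int_{T_0}\tau^p\,d\nu.
$$
Letting $T_0$ increase to $T''$ completes the proof. ∎

**Proposition A.9.** *If $\|W_n\|=O_P(1)$, then $D_n=O_P(1)$. If $(W_n)$ is tight, then $D_n=o_P(1)$.*

*Proof.* In both cases, $\tau\in L_p$ by Proposition A.8. Define
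$$
B_{ni}=\frac1v\Bigl|\frac1{\sqrt n}\sum_{j\ne i}(\xi_j-u)\Bigr|+\frac1v\Bigl(\frac1n\sum_{j\ne i}\xi_j^2\Bigr)^{1/2}+\frac1{na}\sum_{j\ne i}a_j.
$$
This process is independent of $X_i$. Since $EB_{ni}(t)\le3$, we have $P\{B_{ni}(t)\le6\}\ge1/2$.

*Step 1: a pointwise lower bound.* Suppose that $\mathcal E_n$ occurs, and that $B_{ni}\le6$ and $\zeta_{ni}>k\tau$ at the point $t$. Then $|\xi_i|>k\sqrt n\,v$. Apply (A.1) and (A.2) with $w=W_n$ and $h=W_n/\sqrt n$. Since $\Psi_n(W_n)=0$ and $|u|\le v$,
$$
A|W_n|\ge\frac{|\xi_i|}{2\sqrt n}-C_Mv\ge\frac{|\xi_i|}{4\sqrt n},
$$
provided that $k\ge k_0(M)$ for a suitable $k_0(M)\ge6$. Also, $\widehat a_n\le6a+a_i/n$. Therefore
$$
\frac{|\xi_i|}n\le C\Bigl(a|h|+|h|^{p-1}+\frac{|\xi_i|^\theta|h|}{nR_i}\Bigr).
$$
By Young's inequality, $C|\xi_i|^\theta|h|/R_i\le|\xi_i|/2+C'(|h|/R_i)^{p-1}$. Moreover, $R_i^{1-p}/n\le2m$ on $\Omega_n(M)$. It follows that $|\xi_i|/n\le C(a|h|+|h|^{p-1})$, and so
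$$
|W_n(t)|\ge c_2\zeta_{ni}(t),
$$
where $c_2$ is free of $M$ and $k$.

At a given $t$, at most one index $i$ satisfies the conditions of this step, because $B_{ni}\le6$ forces $|\xi_j|\le6\sqrt n\,v$ for all $j\ne i$. Put $\gamma_{ni}=\zeta_{ni}I(\zeta_{ni}>k\tau)$ and $\Theta_k(w)=\int|w|^pI(|w|>c_2k\tau)\,d\nu$. We have shown that
$$
\sum_{i=1}^n\int\gamma_{ni}^pI(B_{ni}\le6)\,d\nu\le c_2^{-p}\Theta_k(W_n)\qquad\text{on }\mathcal E_n. \tag{A.10}
$$

*Step 2: removal of the indicators.* For $s\ge1$, let
$$
V_n=\sum_{i=1}^n\min\Bigl(1,\frac{\|\gamma_{ni}\|^p}s\Bigr),\qquad V_n'=\sum_{i=1}^n\frac{\int\gamma_{ni}^pI(B_{ni}\le6)\,d\nu}{\max(s,\|\gamma_{ni}\|^p)},\qquad y_n=EV_n.
$$
By the independence of $B_{ni}$ and $X_i$, we have $EV_n'\ge y_n/2$. Also, $E(V_n')^2\le EV_n^2\le y_n+y_n^2$. The Paley–Zygmund inequality gives
$$
P(V_n'\ge y_n/4)\ge \frac{y_n}{16(1+y_n)}.
$$
Fix $\epsilon\in(0,1)$. In view of (A.10), the inequality $y_n\ge\epsilon$ implies
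$$
\epsilon/32\le P(\mathcal E_n^c)+P\{\mathcal E_n,\ \Theta_k(W_n)\ge c_2^ps\epsilon/4\}. \tag{A.11}
$$

Choose $M$ such that $\limsup_nP(\mathcal E_n^c)<\epsilon/64$. For the first assertion, take $k=k_0(M)$ and any $s\ge1$ exceeding $4M^p/(c_2^p\epsilon)$. The last probability in (A.11) is then zero.

For the second assertion, take $s=1$. We have $\Theta_k(w)\le2^p\|(|w|-c_2k\tau/2)_+\|^p$. By Dini's theorem, this tends to zero uniformly on compact subsets of $L_p$ as $k\to\infty$. So, by tightness, some $k\ge k_0(M)$ makes the last probability in (A.11) smaller than $\epsilon/64$ for all $n$.

In both cases, (A.11) fails for all large $n$. Hence $\limsup_ny_n\le\epsilon$.

*Step 3: the small values of $\zeta_{ni}$.* For fixed $k$,
$$
nE\int\zeta_{n1}^pI(\zeta_{n1}\le k\tau)\,d\nu\le\int E\bigl\{\eta^2\min(|\eta|/\sqrt n,\,k\tau)^{p-2}\bigr\}\,d\nu\to0
$$
by dominated convergence. So $\limsup_nnE\min(1,\|\zeta_{n1}\|^p/s)\le\epsilon$ for the values of $s$ chosen in Step 2. Since $\epsilon$ is arbitrary, both assertions follow from Lemma A.6(i). ∎

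**Proof of Theorems 3.1 and 3.2.** Take $\alpha_i\equiv1$. The first assertion of Theorem 3.2 is contained in Lemma A.3(ii).

If $\tau\in L_p$ and $D_n=O_P(1)$, then $\|\Xi_n\|=O_P(1)$ by Lemma A.6. Proposition A.7 and Lemma A.4 give $\|W_n\|=O_P(1)$. If $D_n=o_P(1)$, the same results give $W_n=L_n+o_P(1)$. This proves Theorem 3.2 and the sufficiency in parts (a) and (b) of Theorem 3.1. The necessity in those parts follows from Propositions A.8 and A.9, since a weakly convergent sequence in $L_p$ is tight.

For part (c), suppose first that $\tau\in L_p$ and $\lambda^2P(\|\eta\|>\lambda)\to0$. Apply Lemma A.6 with $\gamma_{ni}=|\eta_i|/\sqrt n$. Then
$$
\Delta_n(1)=\int_0^1px^{p-1}\,nP(\|\eta\|>x\sqrt n)\,dx\to0,
$$
because the integrand tends to zero and is at most $Cx^{p-3}$. Since $\zeta_{ni}\le\gamma_{ni}$, we get $D_n=o_P(1)$, and so $W_n=L_n+o_P(1)$. By Lemma A.6(ii) and (A.5),
$$
\|(G_n-\widetilde G_n)/a\|\le\Bigl\|\sum_i\gamma_{ni}I_{ni}\Bigr\|+\epsilon_n=o_P(1).
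$$
Further, $(\xi-u)/a\in L_p$ almost surely, since $\|\eta\|<\infty$ almost surely and $|u|/a\le\tau$. As $(I-K)^{-1}$ is bounded, (3.2) follows with $\varphi(X)=-J^{-1}(\xi-u)$.

Conversely, suppose that $W_n$ converges weakly and (3.2) holds. Then $\tau\in L_p$ by part (b), and $\lambda^2P\{\|\varphi(X)\|>\lambda\}\to0$ by Fact A.1(iii). By (A.9),
$$
\frac1{\sqrt n}\sum_{i=1}^n\langle J\varphi(X_i)+\xi_i-u,h\rangle\to0
$$
in probability for every $h\in L_p$. Fact A.1(iv), the law of large numbers and the central limit theorem show that these i.i.d. summands vanish almost surely. By separability, $J\varphi(X)=-(\xi-u)$ almost surely. Thus $\eta=u/a-(p-1)(I-K)\varphi(X)$, and the tail condition on $\|\eta\|$ follows. ∎

**Proof of Theorem 3.3.** By Theorem 3.1(b) and Lemma A.6, we have $\tau\in L_p$ and $\|\Xi_n\|=o_P(1)$. Apply Proposition A.7 with both choices of weights, and use Lemma A.4. It follows that $W_n^*=2\sqrt n(\widehat Q_n^*-\widehat Q_n)$ is unconditionally tight. By (A.4),
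$$
\langle Jh,W_n^*\rangle=-\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i\langle\xi_i-u,h\rangle+o_P(1),
$$
where the $\varepsilon_i=2(\alpha_i-1)$ are independent symmetric signs.

We now use the standard device of two replicates (see [2]). Construct $W_n^{**}$ from the same data and an independent set of weights. By tightness, the bivariate central limit theorem and the density of the range of $J$, the pair $(W_n^*,W_n^{**})$ converges weakly to two independent copies of $W$. So, for every bounded continuous $F$, the conditional expectation of $F(W_n^*)$ given the data has mean tending to $EF(W)$ and second moment tending to $\{EF(W)\}^2$. It therefore converges to $EF(W)$ in probability. A countable convergence determining class of functions $F$ completes the proof. ∎

**Proof of Theorem 4.1.** Put $z=Q-x_0$, so that $Z=z-\Lambda Y$. For almost every $t$, the variable $Y(t)$ is normal with mean zero, and its standard deviation $\sigma(t)$ defines an element of $L_p$. Let $s=|z|+\sigma$.

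Let $d$ be the distance from $Y$ to the span of $z$. The covariance of $Y$ has infinite rank. So, for every $k$, there are $k$ continuous linear functionals that vanish at $z$ and whose values at $Y$ are independent standard normal variables. Hence $P(d\le\epsilon)\le C_k\epsilon^k$, and $1/d$ has finite moments of all orders. Since $R\ge\Lambda d$, Assumption (A) holds.

If $z\ne0$, then $\|z\|\le R+\Lambda\|Y\|\le R(1+\|Y\|/d)$. Thus, whether or not $z=0$, there is a random variable $V$ with finite moments of all orders such that $|U(t)|\le V\{|z(t)|+|Y(t)|\}$. By the Cauchy–Schwarz inequality,
$$
E|U(t)|^{p(p-1)}\le Cs(t)^{p(p-1)}.
$$

Choose $c_3\in(0,1)$ such that $P(\Lambda\ge c_3,\ R\le1/c_3)\ge0.95$. The event $\{z(t)Y(t)\le0,\ |Y(t)|\ge\sigma(t)\}$ has probability at least $0.15$. On the intersection of these two events, $|Z(t)|\ge c_3s(t)$. Therefore
$$
a(t)=E\{|Z(t)|^{p-2}R^{1-p}\}\ge cs(t)^{p-2}.
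$$

The last two displays give $\tau(t)^p\le E|\eta(t)|^p\le Cs(t)^p$. So $\tau\in L_p$ and $E\|\eta\|^p<\infty$. Finally, the deleted set $\{a=0\}$ equals $\{s=0\}$. Outside it, $P\{Z(t)=0\}=0$. Since $X$ is not supported on a line, Assumption (B) holds. Theorems 3.1 and 3.3 now apply. ∎

**Proof of Theorem 4.2.** Here $\asymp$ denotes two-sided bounds with nonrandom constants depending only on $p$ and $\beta$. The variable $R$ is constant, with $1\le R^p\le2$. Further, $X(t)\ne0$ for all $t$, and $X$ is not supported on a line. So Assumptions (A) and (B) hold. Since
$$
1\le E|X(t)|^{p-2}\le E|X(t)|^{2p-2}\le2,
$$
we have $a\asymp\tau\asymp1$. It follows that $|\xi|\asymp|\eta|\asymp2^k$ on $A_k$, and $|\xi|\asymp|\eta|\asymp1$ elsewhere. The length of $A_k$ is a constant multiple of $2^{-(\beta+2)k}$. Hence
$$
\|\eta\|^p\asymp1+\sum_{k\ge1}2^{k(p-2-\beta)},\qquad D_n\asymp n^{1-p/2}+\sum_{k\ge1}2^{k(p/2-1-\beta)}\chi(n2^{-k}),
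$$
where $\chi(x)=\min(x^{1-p/2},x^{1+p/2-q})$.

So $\|\eta\|$ is bounded if $\beta>p-2$, and it is infinite otherwise. Next, $1-p/2<0<1+p/2-q$. Thus $\sum_k\chi(n2^{-k})$ is bounded in $n$, each fixed term tends to zero, and the term with $2^{k-1}\le n<2^k$ is bounded away from zero. Therefore $D_n\to0$ if $\beta>p/2-1$, while $D_n\asymp1$ if $\beta=p/2-1$, and $D_n\to\infty$ if $\beta<p/2-1$. The four assertions follow from Theorem 3.1. ∎

**Proof of Theorem 5.1.** Index the coordinates of $l_4$ by pairs $(k,j)$ with $k\ge1$ and $1\le j\le4$. Put $\sigma_k=2^{-k}$ and $\epsilon_k=4^{-k}$. Let $X=-Z$, where
$$
Z_{kj}=\sigma_kN_{kj}\quad(j\le3),\qquad Z_{k4}=\epsilon_k\sigma_kN_{k4},
$$
and the $N_{kj}$ are independent standard normal variables. This Gaussian distribution has full support. Define
$$
\|x\|_{(\delta)}^4=\|x\|^4+\frac\delta8\sum_{k\ge1}\ \sum_{s\in\{-1,1\}^3}\bigl(s_1x_{k1}+s_2x_{k2}+s_3x_{k3}+\epsilon_ks_1s_2s_3x_{k4}\bigr)^4.
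$$
Each fourth power in the double sum is at most $64\sum_jx_{kj}^4$. Also, the right side is a sum of fourth powers of linear functionals, which gives an isometric embedding into $l_4$. This proves (a).

The spatial median is zero by symmetry and strict convexity. We identify the renormed space with its image, and define $R$, $\xi$, $J$ and $G_n$ in the ambient $l_4$ with $Q=0$ and $u=0$. All negative moments of $R=\|Z\|_{(\delta)}$ are finite, so Lemma A.2 applies. Constants may now depend on $\delta$. Let $e_{kj}$ denote the images of the unit vectors.

For $r\in\{-1,1\}^3$, multiplication of the $k$th block by $(r_1,r_2,r_3,r_1r_2r_3)$ preserves both the norm and the distribution. It therefore preserves the form $\langle Jx,y\rangle$ on our subspace. For any $(l,j)\ne(k,4)$, one of these maps changes the sign of $e_{k4}$ and fixes $e_{lj}$. So $\langle Je_{lj},e_{k4}\rangle=0$, and
$$
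\langle Jx,e_{k4}\rangle=\lambda_kx_{k4},\qquad\text{where }\lambda_k=\langle Je_{k4},e_{k4}\rangle.
$$
By the formula for $H_x$ and the Cauchy–Schwarz inequality,
$$
\lambda_k\le3E\bigl[R^{-3}\{Z_{k4}^2+\delta\epsilon_k^2(Z_{k1}^2+Z_{k2}^2+Z_{k3}^2+\epsilon_k^2Z_{k4}^2)\}\bigr]\le C\epsilon_k^2\sigma_k^2.
$$
On the other hand, differentiating the norm gives
$$
\langle\xi,e_{k4}\rangle=R^{-3}\epsilon_k\sigma_k^3\bigl(6\delta N_{k1}N_{k2}N_{k3}+\epsilon_k^2P_k\bigr),
$$
where $P_k=(1+\delta\epsilon_k^4)N_{k4}^3+3\delta N_{k4}(N_{k1}^2+N_{k2}^2+N_{k3}^2)$. This variable has mean zero. For all large $k$, its absolute value is at least $c\epsilon_k\sigma_k^3$ with probability at least $1/2$. So its standard deviation $v_k$ satisfies $v_k\ge c\epsilon_k\sigma_k^3$, and $\lambda_k/v_k\le C2^{-k}$.

Fix $M$, and let $W_n=\sqrt n\widehat Q_n$. On $\Omega_n(M)\cap\{\|W_n\|_{(\delta)}\le M\}$, minimization over the subspace gives $\langle\Psi_n(W_n),e_{k4}\rangle=0$. By Lemma A.2(i), we then have $|\langle G_n,e_{k4}\rangle|\le M\lambda_k+o_P(1)$. The univariate central limit theorem yields
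$$
\limsup_nP\{\|W_n\|_{(\delta)}\le M\}\le P(|N_{11}|\le M\lambda_k/v_k)\le CM2^{-k}
$$
for all large $k$. Letting $k\to\infty$ proves (b). ∎
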